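# Boosting Simple Learners with Elementary Tools

Claude

*Autonomous unpublished manuscript*

## Abstract

Alon, Gonen, Hazan and Moran showed that weak hypotheses from a class of bounded VC dimension can be boosted with $\tilde O(1/\gamma)$ calls to the weak learner, where $\gamma$ is the edge. They also showed that a booster which outputs a weighted majority may need almost $1/\gamma^2$ calls. We give an elementary proof of both halves of this result.

(i) Oracle Complexity: The generalization guarantee of their algorithm follows from a union bound over finite sets of hypotheses, with no uniform convergence theorem.

(ii) Expressivity: The hard step in their lower bound is that every labeling of a large grid is weakly learnable by halfspaces. It was proved by adapting Alexander's discrepancy theorem. We deduce it from one exact orthogonality relation, which holds because the projection of an odd-dimensional ball onto a line has a polynomial density. The argument covers all dimensions, weights and well-separated point sets at once, with explicit constants.

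## 1 Introduction

A boosting algorithm builds an accurate classifier by repeatedly calling a weak learner, whose hypotheses are only $\gamma$-correlated with the labels. In general this takes $\Omega(1/\gamma^2)$ calls [Fre95]. Alon, Gonen, Hazan and Moran [AGHM23] asked what changes when the weak hypotheses come from a fixed *base-class* of bounded VC dimension. Their main result has two halves:

1. Their Graph Separation Boosting algorithm learns with $\tilde O(1/\gamma)$ calls.
2. For the base-class of halfspaces in $\mathbb R^d$, any booster that outputs a weighted majority needs $\tilde\Omega_d(\gamma^{-2d/(d+1)})$ calls.

**The Original Proof.** The first half combines a short potential argument with the generalization theorem for hybrid compression schemes [SF12, Theorem 4.8]. Most of the difficulty lies in the second half. It needs a weighted version of Alexander's lower bound on the discrepancy of halfspaces [Ale90], obtained by modifying the simplified proof in [CMS95, Mat99]. That proof uses the motion-invariant measure on hyperplanes, an auxiliary function with a small parameter, and three separate estimates for this function. In [AGHM23, Section 5.4] it is carried out for the planar grid, while the three estimates and the extension to higher dimensions are taken from [Mat99].

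**The Present Proof.** We prove both halves completely, using only the Sauer–Shelah–Perles Lemma and Hoeffding's inequality. The discrepancy argument is replaced by Lemma 5, whose proof takes half a page and has no error terms.

Among later works, da Cunha, Larsen and Zou [CLZ26] sharpen the expressivity bounds of [AGHM23] for general classes and for decision stumps, and they also treat rectangles. Prairie and Tan [PT26] reduce the number of calls under a different assumption, closure of the target class under XOR. We know of no later simplification of the results proved here.

**Outline.** Section 2 states the results. Section 3 describes the ideas and where they come from. Section 4 proves the two oracle-complexity bounds, the second of which uses the halfspace theorem of Section 5.1. Section 5.2 is a supplement showing that the halfspace theorem is tight. Section 6 lists two questions.

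## 2 Main Results

All four theorems below are due to [AGHM23], up to the small improvements that we point out. Our contribution is in the proofs.

**Weak Learnability.** Fix a base-class $\mathcal B\subseteq\{\pm1\}^{\mathcal X}$ and an edge $\gamma\in(0,1]$. For a distribution $Q$ on labeled examples, write
$$\mathrm{corr}_Q(h)=\mathbb E_{(x,y)\sim Q}[y\,h(x)]=1-2\Pr_Q[h(x)\ne y].$$
A sample is *$\gamma$-realizable* if every distribution $Q$ on it admits some $b\in\mathcal B$ with $\mathrm{corr}_Q(b)\ge\gamma$. A distribution is $\gamma$-realizable if its i.i.d. samples almost surely are. A *weak learner* $\mathcal W$ maps $m_0\ge1$ examples to a member of $\mathcal B$, and satisfies
$$\mathbb E_{S'\sim Q^{m_0}}\bigl[\mathrm{corr}_Q(\mathcal W(S'))\bigr]\ge\gamma/2\quad\text{for every $\gamma$-realizable }Q.\tag{1}$$

**Quantifying Simplicity.** The *dual VC dimension* $d^*$ of $\mathcal B$ is the VC dimension of the family of maps $b\mapsto b(x)$, for $x\in\mathcal X$. It is bounded whenever $\mathrm{VC}(\mathcal B)$ is, since $d^*<2^{\mathrm{VC}(\mathcal B)+1}$ [Ass83]. The Sauer–Shelah–Perles Lemma [Sau72] states that a class of VC dimension $v$ has at most $\sum_{i\le v}\binom ni$ restrictions to any $n$ points. This sum is at most $n^v+1$, and also at most $(n+1)^v$.

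### 2.1 Oracle Complexity (Section 4)

Hypotheses $b_1,\dots,b_t$ partition $\mathcal X$ into *cells*, the nonempty level sets of $x\mapsto(b_1(x),\dots,b_t(x))$. A function has the form $f(b_1,\dots,b_t)$ exactly when it is constant on each cell. Given a sample $S=((x_i,y_i))_{i\le m}$, call a pair $(i,j)$ a *conflict* if $y_i=+1$, $y_j=-1$, and $x_i,x_j$ share a cell. In these terms the algorithm of [AGHM23] is the following.

> **Graph Separation Boosting.** Begin with the single cell $\mathcal X$. While there is a conflict:
>
> 1. Let $P$ be the distribution on $S$ of a uniformly random endpoint of a uniformly random conflict.
> 2. Run $\mathcal W$ on $m_0$ independent draws from $P$, and refine the cells by the hypothesis it returns.
>
> Output any $h$ that is constant on cells and consistent with $S$.

Such an $h$ exists because, at the end, no cell contains sample points of both labels. Let $T$ be the number of calls to $\mathcal W$.

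**Theorem 1 (Upper Bound).** *Let $m\ge2$ and $0<\delta\le1/2$.*

1. *On any $\gamma$-realizable sample of size $m$, we have $\Pr[T\ge t]\le\exp(2\ln m-t\gamma/2)$ for all $t\in\mathbb N$. In particular, $\mathbb E[T]=O(\log(m)/\gamma)$.*
2. *If $S\sim D^m$ and $D$ is $\gamma$-realizable, then with probability at least $1-\delta$,*
$$T=O\Bigl(\frac{\log(m/\delta)}{\gamma}\Bigr)\quad\text{and}\quad 1-\mathrm{corr}_D(h)=O\Bigl(\frac{Tm_0\log m+T^{d^*}+\log(1/\delta)}{m}\Bigr).$$

The bound in [AGHM23] has $T^{d^*}\log m$ in place of $T^{d^*}$.

For the lower bound, let $\mathsf{HS}_d$ be the class of halfspaces $x\mapsto\mathrm{sign}(\langle w,x\rangle-\theta)$ on $\mathbb R^d$, with $\mathrm{sign}(0)=+1$.

**Theorem 2 (Lower Bound).** *For all $d\ge1$ and $\gamma\in(0,1]$ there is a distribution $D$, $\gamma$-realizable by $\mathsf{HS}_d$, with the following property. If $h=\mathrm{sign}(\sum_{i\le T}w_ib_i)$ with $b_i\in\mathsf{HS}_d$ and $w_i\in\mathbb R$, and $\mathrm{corr}_D(h)\ge3/4$, then*
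$$T=\Omega_d\Bigl(\frac{\gamma^{-2d/(d+1)}}{\log(2/\gamma)}\Bigr).$$

So a booster that outputs a weighted majority must make this many calls to reach correlation $3/4$, whichever weak learner for $\mathsf{HS}_d$ it uses.

### 2.2 Expressivity (Section 5)

A finite set is *$\gamma$-interpolated* by $\mathcal B$ if all its labelings are $\gamma$-realizable. The largest size of such a set is the *$\gamma$-VC dimension* $\mathrm{VC}_\gamma(\mathcal B)$.

**Theorem 3 (Halfspaces).** *Let $A\subseteq\mathbb R^d$ consist of $n$ points whose pairwise distances lie in $[1,R]$. Then $\mathsf{HS}_d$ $\gamma$-interpolates $A$ whenever*
$$\gamma\le\frac1{(d+2)\sqrt{n(R+1)}}.$$

After scaling, the *dense* sets of [AGHM23] are those with $R=O_d(n^{1/d})$. Theorem 3 shows that they are $\gamma$-interpolated as long as $n\le c_d\gamma^{-2d/(d+1)}$, for a constant $c_d>0$. The exponent cannot be improved:

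**Theorem 4 (Tightness).** *Suppose that $d\ge1$ and that $\mathcal B$ has at most $Cn^d$ restrictions to any $n\ge1$ points. Then $\mathrm{VC}_\gamma(\mathcal B)=O_{C,d}(\gamma^{-2d/(d+1)})$. Moreover, $\mathrm{VC}_\gamma(\mathsf{HS}_d)=\Theta_d(\gamma^{-2d/(d+1)})$.*

## 3 Technical Overview

### 3.1 Oracle Complexity

We keep three short arguments from [AGHM23]: the decay of the number of conflicts, the count of cells, and the count of weighted majorities. The change is in the generalization step. The output of the algorithm is specified by $Tm_0$ indices into the sample and one bit per cell. Both facts are noted in [AGHM23], and we simply take a union bound over these descriptions. This is the classical reasoning behind Occam's razor [BEHW87] and sample compression [LW86]. It makes both the VC dimension of the aggregation class and the hybrid compression theorem unnecessary.

### 3.2 Expressivity

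The main simplification is in Theorem 3. Given signed weights $z_x$ on $A$, we need a halfspace $b$ for which $\sum_xz_xb(x)$ is large. We project $A$ in a random direction and slide a fixed step function $\varphi$ along the resulting line. This assigns a function $g_x$ to each point $x$, and we choose $\varphi$ so that the $g_x$ are *exactly orthonormal*. Then $\sum_x z_xg_x$ has norm $\|z\|_2$. On the other hand, each of its values is a combination of a few halfspace sums, so one of these sums is large.

Orthogonal functions have been used for discrepancy lower bounds since Roth [Rot54]. The closest earlier argument is that of Chazelle, Matoušek and Sharir [CMS95], who use finite differences to get *approximate* orthogonality. Our $\varphi$ is also a finite difference. Averaging one-dimensional functions over random directions is known in spatial statistics as the turning bands method [Math73]. An inequality similar to Lemma 5 can also be derived from Ball's Fourier-analytic bound on the eigenvalues of distance matrices [Bal92].

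What we add to the discrepancy argument is the choice of a uniform vector in an odd-dimensional ball as the direction. With this choice the cross terms vanish, so they need not be estimated or summed.

## 4 Oracle Complexity

### 4.1 Upper Bound: Proof of Theorem 1

**The Number of Rounds.** Let $N_t$ be the number of conflicts after $t$ rounds, with $N_t=0$ once the algorithm has stopped. Suppose $N_{t-1}>0$, let $b_t$ be the next hypothesis, and let $(i,j)$ be uniform among the $N_{t-1}$ conflicts. Then
$$\mathrm{corr}_P(b_t)=\mathbb E_{(i,j)}\Bigl[\frac{b_t(x_i)-b_t(x_j)}2\Bigr]\le\Pr_{(i,j)}[b_t(x_i)\ne b_t(x_j)]=1-\frac{N_t}{N_{t-1}}.$$
The distribution $P$ is supported on $S$, so it is $\gamma$-realizable. By (1), the left side has expectation at least $\gamma/2$ given the earlier rounds. Hence $\mathbb E[N_t]\le(1-\gamma/2)\,\mathbb E[N_{t-1}]$. Since $N_0\le m^2/4$, for $t\ge1$ we get
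$$\Pr[T\ge t]=\Pr[N_{t-1}\ge1]\le\tfrac14m^2e^{-(t-1)\gamma/2}\le m^2e^{-t\gamma/2}.$$
Summing $\min\{1,m^2e^{-t\gamma/2}\}$ over $t$ gives the bound on $\mathbb E[T]$. The tail bound also shows that $T=O(\log(m/\delta)/\gamma)$ with probability at least $1-\delta/2$.

**Generalization.** For any $b_1,\dots,b_t\in\mathcal B$, the patterns $(b_1(x),\dots,b_t(x))$ form a class of VC dimension at most $d^*$ on $t$ coordinates. So there are at most $K_t=\sum_{i\le d^*}\binom ti$ cells. Put
$$\epsilon_t=\frac{tm_0\ln(em)+K_t+t+\ln(4/\delta)}m.$$

Fix $t\ge0$ with $\epsilon_t<1$, and fix a sequence $I\in[m]^{tm_0}$. Condition on the examples indexed by $I$. Running $\mathcal W$ on their $t$ consecutive blocks determines $t$ hypotheses, and at most $2^{K_t}$ functions are constant on the resulting cells. (If $\mathcal W$ is randomized, fix its coins for each round in advance.)

At least $m-tm_0$ other examples remain, and they are still independent draws from $D$. A function with error above $\epsilon_t$ fits all of them with probability at most
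$$e^{-\epsilon_t(m-tm_0)}\le e^{tm_0-\epsilon_tm}.$$
The probability that this happens for some $t$, some $I$ and one of the corresponding functions is therefore at most
$$\sum_{t\ge0}m^{tm_0}\,2^{K_t}\,e^{tm_0-\epsilon_tm}\le\frac\delta4\sum_{t\ge0}e^{-t}<\frac\delta2.$$

The output $h$ fits all of $S$, and it is one of the functions associated with $t=T$ and the indices that the algorithm drew. So, with probability at least $1-\delta/2$, its error is at most $\epsilon_T$ (trivially so if $\epsilon_T\ge1$). Since $K_T\le T^{d^*}+1$, Item 2 follows. $\square$

**Remark (Restricted Aggregation Rules).** There is a variant in [AGHM23] in which $h$ is chosen from a class $\mathcal H(b_1,\dots,b_T)$ of VC dimension $v$, and $v\log m$ replaces $T^{d^*}$. A statement about arbitrary classes needs the classical bound of [BEHW89]: with probability at least $1-\beta$, every member of a fixed class of VC dimension $v$ that fits $n$ random examples has error $O((v\log(2n)+\log(2/\beta))/n)$. To get the variant, apply this bound after the conditioning above, with $\beta=\delta\,2^{-t-2}m^{-tm_0}$, and sum over $t$ and $I$. We may assume $tm_0\le m/2$, as the claim is otherwise trivial. This is the usual hybrid compression argument [SF12].

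### 4.2 Lower Bound: Proof of Theorem 2

Let $A=\{1,\dots,q\}^d$, where
$$q=\max\Bigl\{1,\Bigl\lfloor\bigl((d+2)^2\sqrt d\,\gamma^2\bigr)^{-1/(d+1)}\Bigr\rfloor\Bigr\}.$$
Its size is $n=q^d=\Theta_d(\gamma^{-2d/(d+1)})$. The set $A$ is $\gamma$-interpolated by $\mathsf{HS}_d$. This is trivial if $q=1$. Otherwise it follows from Theorem 3, because the diameter $R$ of $A$ satisfies $R+1\le\sqrt d\,q$. Thus for every $c:A\to\{\pm1\}$, the uniform distribution $D_c$ on $\{(x,c(x)):x\in A\}$ is $\gamma$-realizable.

Set
$$t=\Bigl\lfloor\frac n{4(d+2)\ln(n+1)}\Bigr\rfloor.$$
We count the restrictions to $A$ of weighted majorities of $t$ halfspaces. Shorter votes are included, by allowing zero weights. Since $\mathrm{VC}(\mathsf{HS}_d)=d+1$, there are at most $(n+1)^{(d+1)t}$ choices for the restrictions of $b_1,\dots,b_t$. Given these, the vote is a homogeneous halfspace of $\mathbb R^t$ evaluated at $n$ fixed points. Such halfspaces have VC dimension $t$, which leaves at most $(n+1)^t$ choices. The total is at most $(n+1)^{(d+2)t}\le e^{n/4}$.

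Now choose $c$ uniformly at random. By Hoeffding's inequality, a fixed function has correlation at least $3/4$ under $D_c$ with probability at most $e^{-9n/32}$. Since $e^{n/4}e^{-9n/32}<1$, there is a $c$ for which no vote of at most $t$ halfspaces reaches correlation $3/4$. For $D=D_c$ we therefore need $T\ge t+1$, which is the claimed bound. $\square$

## 5 Expressivity

### 5.1 Halfspaces: Proof of Theorem 3

**Lemma 5.** *Let $A\subseteq\mathbb R^d$ be a finite set whose pairwise distances lie in $[1,R]$. Let $z\in\mathbb R^A$, and let $M=\max_{b\in\mathsf{HS}_d}\sum_{x\in A}z_xb(x)$. Then*
$$\|z\|_2\le(d+2)\sqrt{R+1}\;M.$$

Theorem 3 follows at once. Given a labeling $c$ and a distribution $p$ on $A$, take $z_x=p(x)c(x)$. Then $M$ is the best correlation of a halfspace with $c$ under $p$, and $\|z\|_2\ge\|z\|_1/\sqrt n=1/\sqrt n$.

*Proof of Lemma 5.* Let $k$ be the odd number in $\{d,d+1\}$, and view $A$ as a subset of $\mathbb R^k$. This does not change the restrictions of halfspaces to $A$. As $A$ is finite, these restrictions are closed under negation. So $|\sum_xz_xb(x)|\le M$ for all $b\in\mathsf{HS}_k$.

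**A Step Function.** Let $\varphi:\mathbb R\to\mathbb R$ vanish outside $[0,1)$ and take a constant value $a_j$ on $[\frac j{k+1},\frac{j+1}{k+1})$, for $j=0,\dots,k$. Choose these values so that
$$\int\varphi^2=1\qquad\text{and}\qquad\int\varphi(r)\,r^i\,dr=0\quad(0\le i<k).\tag{2}$$
This is possible because $k$ homogeneous linear equations in $k+1$ unknowns have a nonzero solution, which can be normalized. (For $k=3$ the values are $(1,-3,3,-1)/\sqrt5$.) We have $\sum_ja_j^2=k+1$, and hence $\sum_j|a_j|\le k+1$.

**Orthonormality.** Let $u$ be uniform in the unit ball of $\mathbb R^k$, and let $v$ be a vector with $\|v\|\ge1$. The slices of the ball perpendicular to $v$ are $(k-1)$-dimensional balls. So on $[-\|v\|,\|v\|]$, the density $\rho(r)$ of $\langle u,v\rangle$ is proportional to $(\|v\|^2-r^2)^{(k-1)/2}$. Because $k$ is odd, $\rho$ agrees on $[-1,1]$ with a polynomial of degree $k-1$. By (2), for every $s\in[0,1]$,
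$$\mathbb E_u\,\varphi(s+\langle u,v\rangle)=\int_0^1\varphi(r)\,\rho(r-s)\,dr=0.$$
For $x\in A$ and $t\in\mathbb R$, define $g_x(u,t)=\varphi(\langle u,x\rangle-t)$. Distinct points of $A$ are at distance at least $1$, so the substitution $s=\langle u,x\rangle-t$ gives
$$\mathbb E_u\int_{\mathbb R}g_xg_{x'}\,dt=\int_0^1\varphi(s)\;\mathbb E_u\,\varphi(s+\langle u,x'-x\rangle)\,ds=\begin{cases}1&x=x',\\0&x\ne x'.\end{cases}$$
Consequently, $G=\sum_xz_xg_x$ satisfies
$$\mathbb E_u\int_{\mathbb R}G(u,t)^2\,dt=\|z\|_2^2.\tag{3}$$

**Comparison with Halfspaces.** Fix $u$ and $t$, and let $b_j(x)=\mathrm{sign}(\langle u,x\rangle-t-\frac j{k+1})$. Then
$$g_x(u,t)=\sum_{j=0}^ka_j\,\frac{b_j(x)-b_{j+1}(x)}2.$$
Multiplying by $z_x$ and summing over $x$ gives $|G(u,t)|\le M\sum_j|a_j|\le(d+2)M$.

For fixed $u$, the numbers $\langle u,x\rangle$ with $x\in A$ lie in an interval of length $R$. Thus $G(u,\cdot)$ vanishes outside an interval of length $R+1$. Now (3) gives $\|z\|_2^2\le(R+1)(d+2)^2M^2$. $\square$

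This completes the proofs of Theorems 1, 2 and 3.

### 5.2 Tightness: Proof of Theorem 4

Nothing above depends on this subsection. In [AGHM23], Theorem 4 is deduced from Matoušek's discrepancy upper bound [Mat95]. We keep the chaining from his proof and apply Šidák's inequality in the manner of Gluskin [Glu88] and Giannopoulos [Gia97]. Since real weights suffice here, there is no need to construct a partial coloring or to iterate. We use two standard facts.

* **Packing Lemma** ([Hau95]; see [Mat99, Section 5.3]). Under the hypothesis of Theorem 4, for $0<\eta\le1$, a family of restrictions of $\mathcal B$ to $n$ points with pairwise Hamming distances above $\eta n$ has size $O_{C,d}(\eta^{-d})$.
* **Šidák's Inequality** [Šid67]. For a standard Gaussian vector $z$, finitely many vectors $v_i$, and numbers $\theta_i\ge0$, we have $\Pr[\forall i:|\langle z,v_i\rangle|\le\theta_i]\ge\prod_i\Pr[|\langle z,v_i\rangle|\le\theta_i]$.

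Constants below may depend on $C$ and $d$. Restrict $\mathcal B$ to a $\gamma$-interpolated set of size $n$, and view it as a subset of $\{\pm1\}^n$.

For $k\ge0$, let $F_k\subseteq\mathcal B$ be a maximal set with pairwise Hamming distances above $2^{-k}n$, and let $F_{-1}=\{0\}$. Fix $L$ with $2^L>n$, so that $F_L=\mathcal B$. Subtract from each member of $F_k$ a nearest member of $F_{k-1}$, and let $V_k$ be the set of these differences. Then $|V_k|=O(2^{dk})$, and each $v\in V_k$ has $\|v\|_2^2\le8n2^{-k}$. Every $b\in\mathcal B$ is a sum $v_0+\dots+v_L$ with $v_k\in V_k$.

Put $\ell=\lfloor(\log_2n)/d\rfloor$ and $\lambda_j=2^{j/2-|j|/4}$. For a standard Gaussian $z\in\mathbb R^n$, let $E$ be the event that $|\langle z,v\rangle|\le\lambda_{k-\ell}\|v\|_2$ for all $k\le L$ and $v\in V_k$. On $E$, every $b\in\mathcal B$ satisfies
$$|\langle z,b\rangle|\le\sqrt{8n2^{-\ell}}\,\sum_k2^{-|k-\ell|/4}=O\bigl(n^{\frac12-\frac1{2d}}\bigr).\tag{4}$$
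Let $\psi(\lambda)=-\ln\Pr[|z_1|\le\lambda]$. Since $|V_{\ell+j}|=O(n2^{dj})$, Šidák's inequality gives
$$-\ln\Pr[E]\le O(n)\sum_{j\in\mathbb Z}2^{dj}\psi(\lambda_j)=O(n).$$
The series converges because $\psi(\lambda_j)=O(1+|j|)$ for $j\le0$, and $\psi(\lambda_j)=O(\exp(-2^{j/2}/2))$ for $j>0$.

The Gaussian density is at most $1$, so $\Pr[\|z\|_1\le\alpha n]\le(2\alpha n)^n/n!\le(2e\alpha)^n$. For a small constant $\alpha>0$ this is less than $\Pr[E]$. Hence some $z$ satisfies (4) and has $\|z\|_1>\alpha n$. Give the $i$-th point the label $\mathrm{sign}(z_i)$ and the probability $|z_i|/\|z\|_1$. By $\gamma$-realizability,
$$\gamma\le\max_{b\in\mathcal B}\frac{\langle z,b\rangle}{\|z\|_1}=O\bigl(n^{-\frac12-\frac1{2d}}\bigr),$$
that is, $n=O(\gamma^{-2d/(d+1)})$.

Finally, $\mathsf{HS}_d$ has $O_d(n^d)$ restrictions to any $n$ points [Cov65], so this bound applies to it. The grid of Section 4.2 gives the matching lower bound. $\square$

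## 6 Conclusion and Open Problems

Both oracle-complexity bounds follow from elementary counting together with the identity (3). The proofs leave two questions.

* The logarithm in Theorem 2 comes only from counting majorities. Is there a $\gamma$-realizable distribution that requires $\Omega_d(\gamma^{-2d/(d+1)})$ halfspaces?
* How far can the factor $d+2$ in Lemma 5 be reduced? This bears on the question in [AGHM23] of how $\mathrm{VC}_\gamma(\mathsf{HS}_d)$ depends on $d$.
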